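# A short proof of the CLT for nonparametric regression estimators with truncated, censored and dependent data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the central limit theorems of Liang, de Uña-Álvarez and Iglesias-Pérez for the Nadaraya-Watson and local linear estimators of a conditional mean under left truncation, right censoring and polynomial α-mixing. One elementary comparison with independent sums yields both the normal limit and the uniform rate of the estimated weights. We keep the original conditions on smoothness, on the pilot bandwidth and on the transformation of the response, which is bounded with bounded support. The regression bandwidth only has to satisfy $a_n\to0$ and $na_n\to\infty$. The condition on the lower endpoints of the supports is taken to hold uniformly near the point of estimation. An example shows that the theorems are false if it is read only pointwise.

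**Keywords:** Asymptotic normality; kernel regression; product-limit estimator; truncation and censoring; α-mixing.

## 1. INTRODUCTION

The dependence of a response $Y$ on a real covariate $X$ is often described by $m(x)=E(\phi(Y)|X=x)$, with $\phi$ known. Kernel methods estimate $m(x)$ by averaging nearby values of $\phi(Y)$. When $Y$ is a lifetime, censoring and truncation hide some of these values, and the remaining ones must be reweighted. El Ghouch and Van Keilegom (2008) did this for dependent censored data. Liang et al. (2011) allowed left truncation as well, and stated the two limit theorems considered here, for the Nadaraya-Watson (NW) and local linear (LL) estimators. The journal version is Liang et al. (2015), and the underlying product-limit estimator is studied in Liang et al. (2012).

The established method for such results has two separate parts. A uniform rate for a product-limit estimator is imported in order to remove the estimated weights. Normality of what remains is then proved with big and small blocks, at the price of a condition linking the bandwidth to the mixing rate. Xiong and Ou (2019) write out this method for a closely related problem. Our comparison is with this method, since we have not had access to the full texts of the 2012 and 2015 articles.

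Here both parts come from Lemma 1, which is proved by telescoping a product twice. Applied to single observations it gives the normal limit at once. Applied to blocks of equal length it gives the uniform rate. We need no big and small blocks, no coupling, and no asymptotic representation of the product-limit estimator. One expansion then covers NW and LL together. The only probabilistic results quoted are the covariance inequality for bounded variables, and Bernstein's inequality and the central limit theorem for independent variables.

The ingredients have precedents. Lemma 1(a) has the form of Newman's (1980) inequality for associated variables. Its first telescoping goes back to Volkonskii and Rozanov (1959); see also Bardet et al. (2008, Lemma 3). Its second comes from the Lindeberg method of Rio (1995). Coulon-Prieur and Doukhan (2000) and El Machkouri (2011) used Lindeberg's method to avoid blocks in density estimation. The tail bound in Lemma 2 is of Fuk-Nagaev type; compare Rio (2017, Chapter 6). Bracketing is classical, as is the comparison of a product-limit estimator with an exponential (Breslow and Crowley, 1974). Our contribution is to derive the whole result from one comparison.

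We now fix the model. The lifetime $Y$, truncation time $T$ and censoring time $W$ are nonnegative, with conditional distribution functions $F(\cdot|s)$, $L(\cdot|s)$ and $G(\cdot|s)$ given $X=s$. The function $F(\cdot|s)$ has density $f(\cdot|s)$, $G(\cdot|s)$ is continuous, and $X$ has density $v$. Put $Z=\min(Y,W)$, $\delta=I(Y\le W)$ and $\theta=P(T\le Z)>0$.

The data $\zeta_i=(X_i,Z_i,T_i,\delta_i)$ form a stationary sequence whose marginal law is that of $(X,Z,T,\delta)$ given $T\le Z$. Its mixing coefficients are
$$\alpha(l)=\sup_k\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(\zeta_i,i\le k),\ B\in\sigma(\zeta_i,i\ge k+l)\}.$$

Section 2 defines the estimators and Section 3 states the results. Sections 4 and 5 contain the proofs, and Section 6 the example.

## 2. ESTIMATORS

Let $\theta(s)=P(T\le Z|X=s)$ and $1-H=(1-F)(1-G)$. The observed covariate has density $v^*(s)=\theta(s)v(s)/\theta$. When $Y,T,W$ are independent given $X=s$,
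$$\begin{aligned}
R(y,s)&:=v^*(s)P(T_1\le y\le Z_1|X_1=s)=\theta^{-1}v(s)L(y|s)(1-H(y|s)),\\
D(y,s)&:=v^*(s)P(Z_1\le y,\delta_1=1|X_1=s)=\theta^{-1}v(s)\int_0^yL(t|s)(1-G(t|s))f(t|s)\,dt.
\end{aligned}\tag{1}$$
Take a kernel $K$ and a pilot bandwidth $0<h_n\to0$, and set $k_i(s)=(nh_n)^{-1}K((s-X_i)/h_n)$. The functions $v^*,R,D$ are estimated by
$$v_n(s)=\sum_{i=1}^nk_i(s),\quad R_n(y,s)=\sum_{i=1}^nk_i(s)I(T_i\le y\le Z_i),\quad D_n(y,s)=\sum_{i=1}^nk_i(s)\delta_iI(Z_i\le y).$$
The product-limit estimator of Iglesias-Pérez and González-Manteiga (1999) is
$$1-\hat F_n(y|s)=\prod_{i=1}^n(1-p_i),\qquad p_i=\frac{k_i(s)\delta_iI(Z_i\le y)}{R_n(Z_i,s)},\tag{2}$$
with $0/0=0$. Define the true and estimated weights by
$$w(y,s)=\frac{(1-F(y|s))v^*(s)}{R(y,s)}=\frac{\theta(s)}{L(y|s)(1-G(y|s))},\qquad \hat w_n(y,s)=\frac{(1-\hat F_n(y|s))v_n(s)}{R_n(y,s)}.$$
The ratios $R/v^*$ and $R_n/v_n$ are the functions $C$ and $\hat C_n$ of Liang et al. (2011). Put
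$$Y_i^*=\delta_i\phi(Z_i)w(Z_i,X_i),\qquad \hat Y_i^*=\delta_i\phi(Z_i)\hat w_n(Z_i,X_i),$$
both being zero when $\delta_i\phi(Z_i)=0$.

Take a second kernel $\Lambda$ and a bandwidth $0<a_n\to0$. Write $u_i=(X_i-x)/a_n$ and $\mathbf u_i=(1,u_i)^\top$, and let
$$\mathbf S_n=\frac1{na_n}\sum_{i=1}^n\Lambda(u_i)\mathbf u_i\mathbf u_i^\top,\qquad \mathbf t_n=\frac1{na_n}\sum_{i=1}^n\Lambda(u_i)\mathbf u_i\hat Y_i^*.$$
The NW estimator of $m(x)$ and the LL estimator of $\mathbf B(x)=(m(x),m'(x))^\top$ are
$$\hat m_{NW}(x)=\frac{\sum_i\Lambda(u_i)\hat Y_i^*}{\sum_i\Lambda(u_i)},\qquad \hat{\mathbf B}_n(x)=\begin{pmatrix}\hat m_{LL}(x)\\ \hat m'_{LL}(x)\end{pmatrix}=\operatorname{diag}(1,a_n^{-1})\mathbf S_n^{-1}\mathbf t_n.$$
The proofs show that they are well defined with probability tending to one.

## 3. MAIN RESULTS

Fix $x$ with $v^*(x)>0$ and a neighbourhood $\mathcal U$ of $x$. The lower and upper support endpoints of a distribution function $Q$ are written $a_Q$ and $b_Q$. We number the assumptions as in Liang et al. (2011).

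**($\mathcal H$)** $\phi$ is bounded and vanishes outside $[\tau_1,\tau_2]$, where $0\le\tau_1\le\tau_2<b_{H(\cdot|x)}$.

**(A1)** $K$ is a Lipschitz probability density with bounded support and mean zero.

**(A2)** (i) $Y,T,W$ are independent given $X=s$, for $s\in\mathcal U$. (ii) For some $\tau_0\in[0,\tau_1]$, we have $L(\tau_0|x)>0$ and $F(\tau_0|s)=0$ for all $s\in\mathcal U$.

**(A3)** The first and second derivatives in $s$ of $\theta(s)$, $v(s)$, $L(y|s)$, $G(y|s)$, $F(y|s)$ and $f(y|s)$ are bounded on $\mathcal U$, uniformly in $y$.

**(A4)** The pairs $(X_1,X_{1+j})$ have densities bounded on $\mathcal U^2$, uniformly in $j\ge1$.

**(A5)** For some $\lambda\ge2.1$, $\alpha(k)=O(k^{-\lambda})$ and $h_n^{-2}(nh_n/\ln n)^{-(\lambda-3)/2}=O(1)$.

**(A6)** $\Lambda$ is bounded with bounded support, $\int\Lambda=1$ and $\int u\Lambda(u)\,du=0$.

**(A7)** $na_n\to\infty$.

**(A8)** $m$ has a continuous second derivative at $x$.

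Put $\mu_j=\int u^j\Lambda(u)\,du$, $\nu_j=\int u^j\Lambda^2(u)\,du$ and
$$\rho_n=\Big(\frac{\ln n}{nh_n}\Big)^{1/2}+h_n^2,\qquad \sigma^2(s)=\theta(s)\int\frac{\phi^2(y)f(y|s)\,dy}{L(y|s)(1-G(y|s))}-m^2(s),$$
$$\mathbf S=\begin{pmatrix}1&0\\0&\mu_2\end{pmatrix},\qquad \mathbf V=\begin{pmatrix}\nu_0&\nu_1\\\nu_1&\nu_2\end{pmatrix},\qquad \mathbf U=\begin{pmatrix}\mu_2\\\mu_3\end{pmatrix}.$$
As in the original statements, $o_p$ and $O_p$ stand for particular random sequences of the indicated orders.

**Theorem 1.** *Under ($\mathcal H$) and (A1)-(A8),*
$$\begin{aligned}\sqrt{na_n}\Big\{\hat m_{NW}(x)-m(x)&-a_n^2\mu_2\Big(\frac{m''(x)}2+m'(x)\Big[\frac{v'(x)}{v(x)}+\frac{\theta'(x)}{\theta(x)}\Big]\Big)\\&+o_p(a_n^2)+O_p(\rho_n)\Big\}\xrightarrow{\mathcal D}N\Big(0,\frac{\theta\nu_0\sigma^2(x)}{\theta(x)v(x)}\Big).\end{aligned}$$

**Theorem 2.** *Under ($\mathcal H$) and (A1)-(A8), and provided $\mathbf S^{-1}$ exists,*
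$$\begin{aligned}\sqrt{na_n}\Big\{\operatorname{diag}(1,a_n)[\hat{\mathbf B}_n(x)-\mathbf B(x)]&-\frac{a_n^2}2m''(x)\mathbf S^{-1}\mathbf U\\&+o_p(a_n^2)+O_p(\rho_n)\Big\}\xrightarrow{\mathcal D}N\Big(0,\frac{\theta\sigma^2(x)}{\theta(x)v(x)}\mathbf S^{-1}\mathbf V\mathbf S^{-1}\Big).\end{aligned}$$

Taking the two coordinates gives the following.

**Corollary 1.** *Under the assumptions of Theorem 2, for $k=0,1$,*
$$\sqrt{na_n^{2k+1}}\Big\{\hat m_{LL}^{(k)}(x)-m^{(k)}(x)-\frac{a_n^{2-k}}2m''(x)B_k+o_p(a_n^{2-k})+O_p(a_n^{-k}\rho_n)\Big\}\xrightarrow{\mathcal D}N\Big(0,\frac{\theta\sigma^2(x)V_k}{\theta(x)v(x)}\Big),$$
*where $(B_0,V_0)=(\mu_2,\nu_0)$ and $(B_1,V_1)=(\mu_3/\mu_2,\nu_2/\mu_2^2)$.*

**Remark 1.** Liang et al. (2011) also require integers $q_n=o((na_n)^{1/2})$ with $(n/a_n)^{1/2}\alpha(q_n)\to0$, and $na_n^3\to\infty$ in Theorem 1. Neither condition is needed here. We read their positivity condition on $m^*$, a symbol they do not define, as referring to $v^*$.

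**Remark 2.** Condition (A2)(ii) is the only place where we ask for more than the printed wording. That wording is $a_{L(\cdot|s)}<\min(\tau_1,a_{H(\cdot|s)})$ for each $s$ near $x$, which provides a $\tau_0$ for each $s$ separately. We use one $\tau_0$ for all $s$ near $x$. This follows from the printed condition whenever $\liminf_{s\to x}a_{H(\cdot|s)}>a_{L(\cdot|x)}$, in particular when $a_{H(\cdot|s)}$ is continuous at $x$. Section 6 shows that the theorems are false without some such uniformity. In the absence of truncation, $\tau_0=0$ works.

## 4. PRELIMINARY LEMMAS

Write $h=h_n$, $a=a_n$ and $\eta=(\ln n/(nh))^{1/2}$, and take $n$ large. The letter $c$ denotes positive constants that may change from line to line.

The expression in (A5) equals $h^{-(\lambda+1)/2}(n/\ln n)^{(3-\lambda)/2}$, which diverges if $\lambda\le3$. So (A5) implies
$$\lambda>3,\qquad \eta^{\lambda-3}\le ch^2,\qquad\eta\to0.\tag{3}$$
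By continuity in $s$, we may shrink $\mathcal U$ to a compact interval centred at $x$ on which
$$R(y,s)\ge\theta^{-1}v(s)L(\tau_0|s)(1-H(\tau_2|s))\ge c_0>0\qquad(\tau_0\le y\le\tau_2).\tag{4}$$
Let $\mathcal U_0$ be the concentric interval of half the length.

We use two classical inequalities. If $A$ and $B$ are bounded complex functions of $(\zeta_i)_{i\le k}$ and $(\zeta_i)_{i\ge k+l}$, then
$$|\operatorname{Cov}(A,B)|:=|E(AB)-EA\,EB|\le16\,\alpha(l)\|A\|_\infty\|B\|_\infty.\tag{5}$$
This is Theorem A.5 of Hall and Heyde (1980), applied to real and imaginary parts. If $S'$ is a sum of independent variables, each within $b$ of its mean, Bernstein's inequality (Boucheron et al., 2013, Chapter 2) states that
$$P(|S'-ES'|>z)\le2\exp\{-z^2/(2\operatorname{Var}S'+2bz/3)\}.\tag{6}$$

**Lemma 1.** *Let $S=\xi_1+\dots+\xi_r$ be a sum of bounded real random variables, and let $S'$ be a sum of independent variables with the same marginal laws. For $j<k$, let $\gamma_{jk}$ be the supremum of $|\operatorname{Cov}(A,B)|$ over complex functions $A$ of $(\xi_1,\dots,\xi_j)$ and $B$ of $\xi_k$ such that $|A|\le|\xi_j|$ and $|B|\le|\xi_k|$. Put $\Gamma=\sum_{j<k}\gamma_{jk}$. Then*

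*(a) $|Ee^{itS}-Ee^{itS'}|\le\Gamma t^2$ for all real $t$;*

*(b) $P(|S-ES|>2z)\le P(|S'-ES'|>z)+c\Gamma/z^2$ for all $z>0$, with $c$ an absolute constant.*

*Proof.* Let $e_k=e^{it\xi_k}$, $\Pi_0=1$ and $\Pi_k=e_1\cdots e_k$. We have
$$E\Pi_k=E\Pi_{k-1}\,Ee_k+\operatorname{Cov}(\Pi_{k-1},e_k),\qquad \Pi_{k-1}=1+\sum_{j<k}\Pi_{j-1}(e_j-1).$$
Since $|Ee_k|\le1$ and $|e_j-1|\le|t\xi_j|$, it follows that
$$\Big|E\Pi_r-\prod_kEe_k\Big|\le\sum_k|\operatorname{Cov}(\Pi_{k-1},e_k)|\le\sum_{j<k}\big|\operatorname{Cov}(\Pi_{j-1}(e_j-1),\,e_k-1)\big|\le\Gamma t^2.$$
This is (a).

For (b), fix a smooth $\chi$ with $I_{[-1,1]}\le\chi\le I_{[-2,2]}$. Write $\chi(u)=\int e^{itu}\hat\chi(t)\,dt$, so that $c=\int t^2|\hat\chi(t)|\,dt<\infty$. By (a) and $ES=ES'$,
$$P(|S-ES|\le2z)\ge E\chi\Big(\frac{S-ES}z\Big)\ge E\chi\Big(\frac{S'-ES'}z\Big)-\frac{c\Gamma}{z^2}\ge P(|S'-ES'|\le z)-\frac{c\Gamma}{z^2}.\qquad\square$$

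For $0<b\le1$, call a function $\psi$ *$b$-local* if $|\psi(\zeta_i)|\le cI(X_i\in J)$ for an interval $J\subset\mathcal U$ of length at most $cb$. Take $\xi_i=\psi(\zeta_i)$ for $r$ consecutive indices. Then (A4), the boundedness of $v^*$ on $\mathcal U$ and (5) give
$$\gamma_{jk}\le c\min\{b^2,\alpha(k-j)\}\le cb^{4/3}\alpha(k-j)^{1/3}.$$
Since $\lambda>3$,
$$\Gamma\le crb^{4/3},\qquad\operatorname{Var}S\le rE\xi_1^2+2\Gamma\le crb.\tag{7}$$

**Lemma 2.** *Let $Q_i=Q(\zeta_i)$ take values in $[0,\infty]$, and put $\psi_{s,B}(\zeta_i)=K((s-X_i)/h)I(Q_i\in B)$. Uniformly over $s\in\mathcal U_0$ and intervals $B$ of the form $[0,y]$ or $[0,y)$,*
$$\sum_{i=1}^n\{\psi_{s,B}(\zeta_i)-E\psi_{s,B}(\zeta_i)\}=O_p(nh\eta).$$

*Proof. Step 1: one function.* Let $\psi$ be $h$-local and put $z=Mnh\eta$, with $M\ge1$ a constant to be chosen. Cut $\{1,\dots,n\}$ into consecutive blocks of length $q=\lceil1/\eta\rceil$, the last possibly shorter. Apply Lemma 1 to the sums of $\psi(\zeta_i)$ over the odd blocks. These sums are bounded by $cq$, so (5) and (3) give
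$$\Gamma\le c\,\frac nq\,q^2\sum_{l\ge1}\alpha(lq)\le cn\eta^{\lambda-1},\qquad\frac\Gamma{z^2}\le\frac{c\,\eta^{\lambda-3}}{nh^2}\le\frac cn.$$
By (7), $\operatorname{Var}S'\le cnh$. Also $qz\le2Mnh$ and $z^2=M^2nh\ln n$. So the bound in (6) is at most $2n^{-M/c}$, with $c$ independent of $M$. Fix $M\ge c$. The even blocks are handled in the same way, and Lemma 1(b) yields
$$P\Big(\Big|\sum_{i=1}^n\{\psi(\zeta_i)-E\psi(\zeta_i)\}\Big|>4Mnh\eta\Big)\le\frac cn.\tag{8}$$

*Step 2: brackets.* Let $K$ have Lipschitz constant $c_K$ and support in $[-\kappa,\kappa]$. Choose $O(1/(h\eta))$ points of $\mathcal U_0$ such that each $s\in\mathcal U_0$ is within $h\eta$ of one of them, say $s'$. Let $J=[s'-(\kappa+1)h,\,s'+(\kappa+1)h]$.

The measure $P(X_1\in J,Q_1\in\cdot)$ has mass at most $ch$. Its quantiles therefore supply $O(1/\eta)$ pairs $B^-\subset B^+$ such that $B^+\setminus B^-$ has measure at most $h\eta$ and every $B$ lies between the members of some pair. Allowing both open and closed right endpoints takes care of atoms. Put
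$$\psi^\pm(\zeta_i)=K((s'-X_i)/h)I(Q_i\in B^\pm)\pm c_K\eta\,I(X_i\in J).$$
Then $\psi^-\le\psi_{s,B}\le\psi^+$ and $E(\psi^+-\psi^-)(\zeta_1)\le ch\eta$. Hence the centred sum for $\psi_{s,B}$ exceeds in absolute value the larger of those for $\psi^\pm$ by at most $cnh\eta$.

The functions $\psi^\pm$ are $h$-local with common constants, and there are $O(1/(h\eta^2))=O(n/\ln n)$ of them. The lemma follows from (8) and the union bound. $\square$

**Lemma 3.** *Uniformly over $s\in\mathcal U_0$ and $y\in[\tau_0,\tau_2]$, we have $\hat w_n(y,s)-w(y,s)=O_p(\rho_n)$.*

*Proof.* Let $\Delta$ be the supremum of $|v_n-v^*|+|R_n-R|+|D_n-D|$ over this range. Since $T_i\le Z_i$,
$$I(T_i\le y\le Z_i)=I(T_i\le y)-I(Z_i<y).$$
So Lemma 2, with $Q_i=0$, $T_i$, $Z_i$ and $Z_i/\delta_i$ (infinite if $\delta_i=0$), shows that $v_n,R_n,D_n$ are uniformly within $O_p(\eta)$ of their means.

These means are the convolutions of $v^*,R,D$ in $s$ with $h^{-1}K(\cdot/h)$. By (1) and (A3), the three functions have bounded second derivatives in $s$, uniformly in $y\le\tau_2$. Thus (A1) and Taylor's formula bound the biases by $ch^2$, and $\Delta=O_p(\rho_n)$.

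Work on the event $\Delta\le c_0/2$, whose probability tends to one. By (4), $R_n\ge c_0/2$ and
$$|v_n/R_n-v^*/R|\le c\Delta.$$
It remains to bound $\hat F_n-F$. By (A2)(ii), almost surely $D_n(\tau_0,s)=D(\tau_0,s)=0$ for all $s\in\mathcal U_0$. Fix $s$, and let all integrals run over $(\tau_0,y]$. From (1) and (2),
$$-\ln(1-F(y|s))=\int\frac{dD}R,\qquad\sum_ip_i=\int\frac{dD_n}{R_n}\le c,\qquad0\le p_i\le\frac c{nh}\le1.$$
The difference of the two integrals is
$$\int\Big(\frac1{R_n}-\frac1R\Big)dD_n+\int\frac1R\,d(D_n-D).$$
The first term is at most $c\Delta$ in absolute value. So is the second, by integration by parts. Indeed, (1) and (4) show that $1/R(\cdot,s)$ is a product of two uniformly bounded monotone functions, and so has uniformly bounded variation on $[\tau_0,\tau_2]$. Finally,
$$\Big|\prod_i(1-p_i)-e^{-\sum_ip_i}\Big|\le\sum_i|1-p_i-e^{-p_i}|\le\sum_ip_i^2\le\frac c{nh}.$$
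Therefore $|\hat F_n-F|\le c\Delta+c/(nh)=O_p(\rho_n)$. $\square$

## 5. PROOFS OF THE MAIN RESULTS

Both theorems follow from one expansion.

**Proposition 1.** *Let $\mathbf g:\mathbb R\to\mathbb R^d$ be bounded and measurable with bounded support, and let $\ell(s)=m(x)+\beta(s-x)$ for a fixed $\beta$. Under the assumptions of Theorem 1,*
$$\frac1{na}\sum_{i=1}^n\mathbf g(u_i)\{\hat Y_i^*-\ell(X_i)\}=\mathbf b_n+\frac{\mathbf G_n}{\sqrt{na}}+O_p(\rho_n),\tag{9}$$
*where*
$$\mathbf b_n=\int\mathbf g(u)\,(m-\ell)(x+au)\,v^*(x+au)\,du,\qquad\mathbf G_n\xrightarrow{\mathcal D}N\Big(0,\,v^*(x)\sigma^2(x)\int\mathbf g\mathbf g^\top\Big).$$

*Proof.* Only indices with $X_i\in\mathcal U_0$ contribute, and $(na)^{-1}\sum_i|\mathbf g(u_i)|$ has bounded expectation. By Lemma 3 and ($\mathcal H$), replacing $\hat Y_i^*$ by $Y_i^*$ changes the left side of (9) by $O_p(\rho_n)$.

By (4), $Y_i^*$ is bounded when $X_i\in\mathcal U$. Given $X_i=s\in\mathcal U$, the uncensored values of $Z_i$ have subdensity $f(\cdot|s)/w(\cdot,s)$ on $[\tau_1,\tau_2]$, by (1). Hence
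$$E(Y_i^*|X_i=s)=m(s),\qquad\operatorname{Var}(Y_i^*|X_i=s)=\sigma^2(s).$$
The function $\sigma^2$ is continuous at $x$, by (A3) and (4).

Put $\psi_i=\mathbf g(u_i)\{Y_i^*-\ell(X_i)\}$. Then $E\psi_i=a\mathbf b_n$, so (9) holds with $\mathbf G_n=(na)^{-1/2}\sum_i(\psi_i-E\psi_i)$. To find its limit we may take $d=1$, by the Cramér-Wold device. We have
$$\frac{\operatorname{Var}\psi_1}a=\int\mathbf g^2(u)\big[\{\sigma^2+(m-\ell)^2\}v^*\big](x+au)\,du-a\mathbf b_n^2\longrightarrow v^*(x)\sigma^2(x)\int\mathbf g^2.$$
The variables $\xi_i=(na)^{-1/2}\psi_i$ are bounded by $c(na)^{-1/2}\to0$. If they were independent, Lindeberg's theorem would give the stated limit.

Since $\psi_i$ is an $a$-local function of $\zeta_i$, (7) shows that the $\xi_i$ have $\Gamma\le ca^{1/3}\to0$. By Lemma 1(a), their centred sum has the same limit as in the independent case. $\square$

**Proof of Theorems 1 and 2.** The entries of $\mathbf S_n$ have means $v^*(x)\mu_j+o(1)$, $j=0,1,2$, and variances $O(1/(na))$ by (7). Therefore
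$$\mathbf S_n\xrightarrow{P}v^*(x)\mathbf S.\tag{10}$$

For Theorem 1, take $\mathbf g=\Lambda$ and $\beta=0$. Then $\hat m_{NW}(x)-m(x)$ is the left side of (9) divided by the upper left entry of $\mathbf S_n$. Taylor's formula and $\mu_1=0$ give
$$\mathbf b_n=a^2\mu_2\big\{\tfrac12m''(x)v^*(x)+m'(x)(v^*)'(x)\big\}+o(a^2).$$

For Theorem 2, take $\mathbf g(u)=\Lambda(u)(1,u)^\top$ and $\beta=m'(x)$. Since $\ell(X_i)=\mathbf u_i^\top\operatorname{diag}(1,a)\mathbf B(x)$, the vector $\operatorname{diag}(1,a)[\hat{\mathbf B}_n(x)-\mathbf B(x)]$ is $\mathbf S_n^{-1}$ times the left side of (9). Here $\int\mathbf g\mathbf g^\top=\mathbf V$ and
$$\mathbf b_n=\tfrac12a^2m''(x)v^*(x)\mathbf U+o(a^2).$$

In both cases $\mathbf b_n=O(a^2)$, so replacing the random denominator by its limit (10) in the bias term costs $o_p(a^2)$. Slutsky's theorem applies to the term in $\mathbf G_n$. Substituting $v^*(s)=\theta(s)v(s)/\theta$ gives the two statements. $\square$

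## 6. THE SUPPORT CONDITION

The following example justifies Remark 2 and is not used in the proofs. Take independent observations and
$$x=0,\quad\phi=I_{[4,\,4.5]},\quad a_n=n^{-1/10},\quad h_n=n^{-1/5},\quad\lambda=5,\quad\mu_2\ne0.$$
Both $\rho_n$ and $(na_n)^{-1/2}$ are then $o(a_n^2)$.

Write $\mathrm U$ for a uniform law, and put $\pi(s)=e^{-1/s^2}$ with $\pi(0)=0$. In the first model $X\sim\mathrm U[-\frac12,\frac12]$, and given $X=s$ the three times are independent with
$$Y\sim s^2\,\mathrm U[1,2]+(1-s^2)\,\mathrm U[4,5],\qquad T\sim\pi(s)\,\mathrm U[0,1]+(1-\pi(s))\,\mathrm U[2,3],\qquad W\sim\mathrm U[6,7].$$
The pair $(a_{L(\cdot|s)},a_{H(\cdot|s)})$ equals $(0,1)$ for $s\ne0$ and $(2,4)$ for $s=0$. All the assumptions of Liang et al. (2011) hold when read pointwise. Since $m(s)=(1-s^2)/2$, the theorems would say that both estimators of $m(0)$ equal
$$\tfrac12-\tfrac12\mu_2a_n^2+o_p(a_n^2).\tag{11}$$

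In the second model $X$ has the density $v^*$ of the first, and $X$, $Y\sim\mathrm U[4,5]$, $T\sim\mathrm U[2,3]$ and $W\sim\mathrm U[6,7]$ are independent. Our assumptions hold with $\tau_0=3$, and $m\equiv\frac12$. So both estimators equal $\frac12+o_p(a_n^2)$.

The two samples can be constructed with the same covariates, and so that their $i$th observations agree unless $T_i<2$ in the first model. Given $X_i=s$, that event has probability $\pi(s)/\theta(s)\le\frac43\pi(s)$. The estimators use only observations with $|X_i|\le ca_n$, and $n\pi(ca_n)\to0$. They therefore coincide in the two models with probability tending to one, which contradicts (11).
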